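# Online Learning of Arbitrary Finite-State Switching Dynamics in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with $n$ experts over $T$ rounds, with losses in $[0,1]$, when the dynamics by which the best expert changes is unknown. If a Markov dynamics is given, tuned exponential weights has regret $O(\sqrt{TH})$ against comparators within relative entropy $H\ge1$ of it. For every even $k\ge4$ we give a deterministic algorithm that is not given the dynamics and uses $O((nT)^k)$ arithmetic operations per round. Its regret is

$$O\big(\sqrt k\,N^{1/k}\sqrt{TH}\big)+(kN\log nT)^{O(k)}\sqrt T,$$

simultaneously for all $H$, all $N$ and all dynamics with $N$ hidden states. A full transition matrix over the experts can therefore be learned online in polynomial time, at the price of a factor $O_\epsilon(n^\epsilon)$ in the regret and an additive $\mathrm{poly}(n,\log T)\sqrt T$, for any fixed $\epsilon>0$. Lower bounds in the statistical query model indicate that the exponent $1/k$ and an additive term $N^{\Omega(k)}\sqrt T$ are both needed.

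## 1 Introduction

A learner that tracks the best of several experts needs a model of how that expert changes. `Fixed-share` [9] assumes that switches occur at some rate and go to a uniformly random expert. Monteleoni and Jaakkola [16] showed how to learn the rate online, and asked for an extension to a full transition matrix. The extension matters when switches are frequent but predictable. If the best expert rotates through a fixed list, it changes in every round, and bounds based on the number of switches say nothing.

Efficient algorithms exist for any *given* finite-state dynamics [22, 14], for an unknown rate [16, 5], and for an unknown small pool of experts [2]. For an unknown matrix, the methods we know of cover the parameter space [7] or sum over transition counts [8]. With $N$ states they take time $T^{\Theta(N^2)}$. There is also a computational obstacle. Hidden Markov models can encode noisy parities and related problems, so matching their predictions closely is believed to be hard [17, 20, 8].

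We show that, for bounded losses, this obstacle costs only an arbitrarily small power of $N$ in the leading term of the regret. One polynomial-time algorithm competes with all finite-state dynamics, with no assumption of mixing or identifiability and no stochastic assumption on the losses. It discretizes a small number of frequencies, on a grid that does not depend on $N$. The guarantee is of square-root type. We do not obtain the logarithmic log-loss regret that [16] proves for a single rate.

## 2 Algorithms and performance guarantees

In round $t=1,\dots,T$ the learner chooses a distribution $p_t$ over $n\ge2$ experts. It then sees arbitrary losses $L(i,t)\in[0,1]$ and pays $L(p_t,t)=\sum_ip_t(i)L(i,t)$. Our upper bounds also hold when it pays less than this average, as it does for convex losses. The horizon $T\ge2$ is known. Logarithms are natural unless marked, and running time counts operations on real numbers.

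A *dynamics* $\Theta$ consists of an $N\times N$ transition matrix, also written $\Theta$, an initial distribution, and a label $a(u)\in\{1,\dots,n\}$ for each state $u$. This is an expert hidden Markov model in the sense of [14]. The case $N=n$, $a(u)=u$ is a full transition matrix over the experts.

Let $P_\Theta$ be the law of the state path $s=(s_1,\dots,s_T)$, and let $L(s)=\sum_tL(a(s_t),t)$. A *comparator* is any distribution $Q$ over paths. Its complexity is

$$H=1+D(Q\|P_\Theta).$$

For a single path this is $1-\log P_\Theta(s)$.

### 2.1 Relative loss bounds

We use the standard variational identity

$$\log E_Pe^F=\max_Q\{E_QF-D(Q\|P)\}.\tag{1}$$

If $\Theta$ is known, exponential weights with prior $P_\Theta$ and learning rate $\eta$ can be computed by forward propagation. Let $L_T(\Theta,\eta)$ be its cumulative loss. By (1) and the inequalities of Jensen and Hoeffding [3],

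$$0\le L_T(\Theta,\eta)-\min_Q\Big\{E_QL(s)+\frac{D(Q\|P_\Theta)}\eta\Big\}\le\frac{\eta T}8.\tag{2}$$

Tuning $\eta$ gives regret at most $\sqrt{TH/2}$. This is our benchmark.

#### 2.1.1 Upper bound

For the upper bound we take $T$ to be a power of two. Otherwise, pad the sequence with zero losses and continue $Q$ according to $\Theta$, which leaves $H$ unchanged. Define

$$\Lambda=\log\big(32(nT)^k\big),\qquad W=1+N\log_2T,\qquad\Gamma=4W\sqrt{k\Lambda}.$$

Thus $\Gamma=O(kN\log^{3/2}(nT))$.

**Theorem 1** *Let $k\ge4$ be even. The algorithm* `Learn-Θ` *of Section 2.2 depends only on $n,T,k$ and uses $O((nT)^k)$ operations per round. For all losses in $[0,1]$, every $N$, every $N$-state dynamics and every comparator $Q$, its cumulative loss $L_T^{top}$ satisfies*

$$L_T^{top}-E_QL(s)\le C\,N^{1/k}\sqrt{kTH}\,\Big(1+\frac\Gamma{H^{1/(2k)}}\Big),\tag{3}$$

*where $C$ is an absolute constant. In particular,*

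$$L_T^{top}-E_QL(s)\le C\,N^{1/k}\sqrt{kT}\,\big(2\sqrt H+\Gamma^k\big).\tag{4}$$

Bound (4) follows from (3) by considering $H\ge\Gamma^{2k}$ and $H<\Gamma^{2k}$ separately. In the first range the regret is within a factor $O(\sqrt kN^{1/k})$ of the benchmark, with no logarithmic loss in $n$ or $T$. For smaller $H$ the factor grows, up to $O(\sqrt kN^{1/k}\Gamma)$ at $H=1$. The proof is in Section 3.

#### 2.1.2 Lower bound

A *statistical query* (SQ) test [12, 6] accesses a distribution by naming functions with values in $[-1,1]$. For each it receives the mean, up to an adversarial error $\delta$. Tolerance $\delta$ corresponds to about $\delta^{-2}$ samples. The test must be correct with probability at least $2/3$.

**Theorem 2** *Let $k\ge4$ be even, let $b$ be a power of two that is large enough in terms of $k$, let $d$ be odd and let $n$ be even. Put*

$$N=2b^{k/2}d,\qquad R=\tfrac1{16}\sqrt{b/\log N}.$$

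*There is a problem of testing a null distribution against a family of alternatives, on episodes of $bd$ rounds of losses of $n$ experts, with the following properties.*

*(i) Let $T=mbd$ and $H=1+m\log(2b^{k/2-1})$. Suppose that a learner has regret at most $R\sqrt{TH}$ against every path of complexity $H$ in every $N$-state dynamics. Then one run of it on $m$ episodes solves the problem with error probability at most $256/(mb)$.*

*(ii) If $d=1$ and $n\ge b$, then $R=(N/2)^{1/k}/(16\sqrt{\log N})$. Any SQ test with $M$ queries of tolerance $\delta$ has $M/\delta^2\ge(n/b)^k/3$.*

*(iii) If $n=2$ and $d=b^{4k}+1$, then $R\ge N^{1/(10k)}/(16\sqrt{\log N})$. Any SQ test with tolerance $\delta\ge N^{-k/20}$ makes $\exp(\Omega(N^{2/5}))$ queries.*

Part (ii) concerns time. Improving the leading factor of Theorem 1 by a large enough multiple of $\sqrt{k\log N}$ would solve a problem of SQ complexity $\Omega(n^k)$, for fixed $N$. Part (iii) concerns the horizon. In the SQ model, a factor $N^{o(1/k)}$ requires the accuracy of $N^{\Omega(k)}$ episodes, even with subexponentially many queries.

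For unrestricted algorithms these statements are evidence of hardness, not proof. For sparse parities, the constant in the SQ exponent can be beaten outside the model [21]. The construction draws on the use of codes in [20] and of parities of majorities in [13].

**Proof**: *The code.* Following [1], let $\mathcal C$ be the family of $2b^{k/2-1}$ sign vectors

$$\sigma_\tau=(-1)^{c_0+\mathrm{Tr}(c_1\tau+c_2\tau^3+\dots+c_{k/2-1}\tau^{k-3})},\qquad\tau\in\mathbb F_b,$$

indexed by $c_0\in\mathbb F_2$ and $c_j\in\mathbb F_b$. For uniform $\sigma\in\mathcal C$, put $\gamma_S=E\prod_{\tau\in S}\sigma_\tau$. If $\gamma_S\ne0$, the power sums of $S$ of orders $0,1,3,\dots,k-3$ vanish in $\mathbb F_b$. By squaring, so do those of all orders up to $k-2$. Vandermonde matrices are invertible, so $\gamma_S=0$ whenever $1\le|S|<k$.

*The testing problem.* An episode has $b$ slots of $d$ rounds. Round $r$ of slot $\tau$ carries signs $x_{\tau,r,j}$ for $j\le n/2$. Expert $(j,\varepsilon)$, with $\varepsilon=\pm1$, loses $(1-\varepsilon x_{\tau,r,j})/2$. Under the null, all signs are independent and uniform.

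An alternative is specified by an index $j_\tau$ and a vector $\xi_\tau\in\{\pm1\}^d$ for each slot. Put $Z_\tau=\sum_r\xi_{\tau,r}x_{\tau,r,j_\tau}$ and $h_\tau=\mathrm{sign}\,Z_\tau$. Draw $\sigma\in\mathcal C$ uniformly, and flip each coordinate independently with probability $1/4$ to obtain $\sigma'$. Then draw each slot uniformly subject to $h_\tau=\sigma'_\tau$. The density relative to the null is

$$E_\sigma\prod_\tau(1+\sigma_\tau h_\tau/2)=1+F,\qquad F=\sum_{|S|\ge k}2^{-|S|}\gamma_S\prod_{\tau\in S}h_\tau.\tag{5}$$

*Part (i).* Take states $(\sigma,\tau,r)$, labelled by expert $(j_\tau,\sigma_\tau\xi_{\tau,r})$. The dynamics draws $\sigma$ uniformly at the start of each episode and otherwise advances the counters. It has $N$ states, and the path that follows the true codewords has complexity $H\le m\log N$.

Call $T/2$ minus a cumulative loss its *gain*. The gain of this path is a sum of $mb$ independent terms $\sigma_\tau\sigma'_\tau|Z_\tau|/2$, each with second moment $d/4$. Hölder's inequality gives $E|Z_\tau|\ge(EZ_\tau^2)^{3/2}/(EZ_\tau^4)^{1/2}\ge\sqrt{d/3}$. So the gain has mean at least $mb\sqrt d/8$ and variance at most $T/4$. The learner falls short of it by at most $R\sqrt{TH}\le mb\sqrt d/16$.

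Under the null, the learner's gain is a sum of martingale differences with total variance at most $T/4$. Reject the null if this gain is at least $mb\sqrt d/32$. Chebyshev's inequality bounds both errors by $256/(mb)$.

*Parts (ii) and (iii).* Answer each query $\phi$ by its null mean. This answer is valid for an alternative unless $|\langle\phi,F\rangle|>\delta$, where the inner product is taken under the null. Suppose that, for a random alternative, this has probability at most $p$ for every $\phi$. Then a correct test needs $Mp\ge1/3$.

For (ii), take $\xi_\tau=1$ and independent uniform $j_\tau$. Let $\omega_S$ be the squared Fourier mass of $\phi$ on monomials with one variable from each slot in $S$ and no others. Then $\sum_S\omega_S\le1$. The inequalities of Minkowski and Cauchy–Schwarz give

$$E\langle\phi,F\rangle^2\le\Big(\sum_{|S|\ge k}(2n)^{-|S|/2}\sqrt{\omega_S}\Big)^2\le\sum_{r\ge k}\Big(\frac b{2n}\Big)^r\le\Big(\frac bn\Big)^k.$$

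Hence $p\le\delta^{-2}(b/n)^k$.

For (iii), we have $N\le b^{5k}$, which gives the bound on $R$ and $\delta^2\ge b^{-k^2/2}$. By Hoeffding's inequality and a union bound, there is a set $\Xi$ of $\lfloor e^{\sqrt d/4}\rfloor$ sign vectors whose pairwise inner products are at most $d^{3/4}$ in absolute value. Choose $\xi\in\Xi$ uniformly and use it in every slot.

Fix distinct $\xi,\xi'\in\Xi$ that agree in $d_1$ coordinates and differ in $d_2$. Let $A_1,A_2$ be the corresponding parts of $Z_\tau$. The two majorities have product $\mathrm{sign}(|A_1|-|A_2|)$. Applying the Berry–Esseen theorem to $A_1$ and then $A_2$, their correlation is

$$\tfrac4\pi\arctan\sqrt{d_1/d_2}-1+O(d^{-1/2})=O(d^{-1/4})=O(b^{-k}).$$

Terms of (5) with different $S$ are orthogonal. For large $b$, therefore,

$$|\langle F_\xi,F_{\xi'}\rangle|\le\sum_{r\ge k}O(b^{1-k})^r\le\delta^2/2,\qquad\|F_\xi\|^2\le2^b.$$

Suppose that $|\langle\phi,F_\xi\rangle|>\delta$ for $K$ members of $\Xi$. Adding these $F_\xi$ with suitable signs gives $K^2\delta^2\le K2^b+K^2\delta^2/2$, so $K\le2^{b+1}/\delta^2$. Thus $M\ge|\Xi|\delta^2/(3\cdot2^{b+1})=\exp(\Omega(\sqrt d))$. Finally, $\sqrt d\ge N^{2/5}$. $\square$

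### 2.2 Algorithm `Learn-Θ`

The algorithm has two levels. At the lower level, bettors wager on patterns in the learner's regrets. The top level predicts so that their total capital never grows. This is the principle of defensive forecasting [23]. We implement it with the multiplicative update of [4] and the clipping of [18].

**Top level.** Before round $t$, bettor $j$ chooses $y_{t,j}\in\mathbb R^n$ with $\|y_{t,j}\|_1\le1/2$. Its capital starts at $K_{1,j}=1$. Put $x_t=\sum_jK_{t,j}y_{t,j}$. The learner takes $p_t$ proportional to the positive part of $x_t$, or uniform if that part is zero. With $r_t(i)=L(p_t,t)-L(i,t)$, it then sets

$$g_t(i)=\begin{cases}r_t(i)&\text{if }x_t(i)>0,\\ \max\{r_t(i),0\}&\text{otherwise,}\end{cases}\qquad K_{t+1,j}=K_{t,j}\big(1+\langle y_{t,j},g_t\rangle\big).\tag{6}$$

Note that $r_t(i)\le g_t(i)$ and $|g_t(i)|\le1$.

**Lemma 1** *If there are at most $e^\Lambda$ bettors, then for every $j$ and $t$,*

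$$\sum_{\tau\le t}\langle y_{\tau,j},g_\tau\rangle\le\Lambda+\sum_{\tau\le t}\|y_{\tau,j}\|_1^2.$$

**Proof**: The positive coordinates of $x_t$ contribute zero to $\langle x_t,g_t\rangle$, because $\langle p_t,r_t\rangle=0$. The others contribute at most zero. So the total capital does not increase. All capitals are positive, so each is at most $e^\Lambda$. Now use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. $\square$

**Lower level.** For each power of two $\ell\le T$, divide the rounds into $T/\ell$ consecutive *blocks* of length $\ell$. A *word* at scale $\ell$ is a list $w=((i_1,\zeta_1),\dots,(i_m,\zeta_m))$, where $m\le k$, each $i_j$ is an expert, and each $\zeta_j$ is an $\ell$-th root of unity. For a block $I$ of length $\ell$, define

$$J_w(I,t)=\sum_{\substack{t_1<\dots<t_m\le t\\t_1,\dots,t_m\in I}}\ \prod_{j=1}^m\zeta_j^{t_j}g_{t_j}(i_j).\tag{7}$$

The empty word has $J=1$. Write $J_w(I)$ for the value at the end of $I$. If $w$ is $w'$ followed by $(i,\zeta)$, then for $t\in I$,

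$$J_w(I,t)=J_w(I,t-1)+J_{w'}(I,t-1)\,\zeta^tg_t(i).\tag{8}$$

There is one bettor for each scale $\ell$, nonempty word $w$, fourth root of unity $\varphi$, and range $U$. The range is either a block of length $\ell$ or the whole horizon. Put $\beta_\ell=3\sqrt{\Lambda\ell}$ and $\lambda_U=\min\{1/2,\sqrt{\Lambda/|U|}\}$. In a round $t\in U$ that lies in block $I$, the only nonzero coordinate of the bet is

$$y_t(i)=\lambda_U\,\mathrm{Re}\big(\varphi\,J_{w'}(I,t-1)\,\zeta^t\big)/\beta_\ell^{m-1}.\tag{9}$$

The bet is zero if $t\notin U$ or if $|J_{w'}(I,t-1)|>\beta_\ell^{m-1}$.

The number of bettors is at most $\sum_\ell2(n\ell)^k\cdot4\cdot2T/\ell\le32(nT)^k=e^\Lambda$. By (6), (8) and (9), a round takes $O((nT)^k)$ operations.

**Lemma 2** *For every word $w$ of length $m\ge1$ at scale $\ell$, every block $I$ of length $\ell$ and every $t$,*

$$|J_w(I,t)|\le\beta_\ell^m,\qquad\Big|\sum_{|I'|=\ell}J_w(I')\Big|\le\beta_\ell^m\sqrt{T/\ell}.$$

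**Proof**: We use induction on $m$. The first bound holds for the empty word. If it holds for $w'$, then (9) applies throughout $U$. The increments $Y_t=J_{w'}(I,t-1)\zeta^tg_t(i)/\beta_\ell^{m-1}$ then satisfy $|Y_t|\le1$.

Over any initial segment of $U$ we have $\sum\mathrm{Re}(\varphi Y_t)\le2\sqrt{\Lambda|U|}$. This follows from Lemma 1 if $|U|\ge4\Lambda$, and from $|Y_t|\le1$ otherwise. The four choices of $\varphi$ give $|\sum Y_t|\le3\sqrt{\Lambda|U|}$. By (8), the two kinds of range give the two bounds. $\square$

## 3 Relative loss and discretization

Fix a completed run of the algorithm, so that the $g_t(i)$ are fixed numbers, and fix a dynamics $\Theta$. Expectations in this section are over state paths only. For an interval $I$ of rounds, let

$$S_I=\sum_{t\in I}g_t(a(s_t)).$$

Write $E_u$ for expectation when the chain starts in state $u$ at the first round of $I$. The regret against $Q$ is at most $E_QS_{[1,T]}$. By (1), it suffices to bound an exponential moment of $S_{[1,T]}$ under $P_\Theta$.

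We first write moments of $S_I$ in terms of the statistics (7), and then pass from $k$-th moments to exponential moments. Bounded $k$-th moments also yield a factor $N^{1/k}$ in the clustering of $N$-component mixtures [10, 15].

### 3.1 Discretization in frequency

Fourier dictionaries are used for dynamic regret in [24], and Fourier $\ell_1$ bounds for unknown linear recurrences are used for denoising in [19]. We need the following bound for stochastic matrices.

**Lemma 3** *Let $\ell\le T$ be a power of two. There are matrices $C_z$, indexed by the $\ell$-th roots of unity, such that*

$$\Theta^t=\sum_zz^tC_z\quad(0\le t<\ell),\qquad\sum_z\sum_v|C_z(u,v)|\le W\quad\text{for every }u.$$

**Proof**: Take $C_z=\ell^{-1}\sum_{t=0}^{\ell-1}z^{-t}\Theta^t$. The first statement is Fourier inversion.

Fix $u$. For each $v$, form the circulant matrix $A_v(t,t')=\Theta^{(t-t')\bmod\ell}(u,v)$, where $0\le t,t'<\ell$. Its singular values are the numbers $\ell|C_z(u,v)|$. So we must show that the nuclear norms of the $A_v$ sum to at most $\ell W$. The diagonal parts contribute $\ell$ in total.

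Partition the off-diagonal positions into squares $X\times X'$, where $X$ and $X'$ are the two halves of a dyadic interval, in either order. There are $\ell/h$ squares of side $h$, and $\log_2\ell$ values of $h$.

On each square, the exponent of $\Theta$ is a nonnegative function of $t$ plus a nonnegative function of $t'$. If $X$ is the later half and starts at $c$, the exponent is $(t-c)+(c-t')$. If $X$ is the earlier half, it is $t+(\ell-t')$. The restriction of $A_v$ to the square therefore factors through the $N$ states and has rank at most $N$. Its nuclear norm is at most $\sqrt N$ times its Frobenius norm.

Since $\sum_v\Theta^t(u,v)^2\le1$, these Frobenius norms sum over $v$ to at most $\sqrt N\,h$. Each square thus contributes at most $Nh$. The total is at most $\ell+N\ell\log_2\ell\le\ell W$. $\square$

### 3.2 Moments on blocks

**Lemma 4** *For every state $u$ and every scale $\ell$,*

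$$\sum_{|I|=\ell}E_uS_I^k\le(k\ell)^{k/2}\Big(\frac T\ell+\Gamma^k\sqrt{\frac T\ell}\Big),$$

*where the sum is over blocks.*

**Proof**: Let $e_m$ be the elementary symmetric polynomial of degree $m$. For $\sigma\in\{\pm1\}^\ell$, expanding with $\sigma_t^2=1$ gives $(\sum_t\sigma_t)^k=\sum_mc_me_m(\sigma)$, where $m$ is even and at most $\min\{k,\ell\}$. Here $c_m$ counts the sequences in $\{1,\dots,\ell\}^k$ whose elements of odd multiplicity form a given $m$-set.

Such a sequence is determined by one position for each of those $m$ elements, a pairing of the other positions, and a value for each pair. Hence

$$0\le c_m\le k^m(k\ell)^{(k-m)/2}.$$

Given $f\in[-1,1]^\ell$, take independent signs with means $f_t$. Jensen's inequality and the multilinearity of $e_m$ give

$$\Big(\sum_tf_t\Big)^k\le\sum_mc_me_m(f).\tag{10}$$

Apply (10) to $f_I=(g_t(a(s_t)))_{t\in I}$. Let $t_0$ be the first round of $I$ and let $u_0=u$. For $m\ge1$,

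$$E_ue_m(f_I)=\sum_{t_1<\dots<t_m\text{ in }I}\ \sum_{u_1,\dots,u_m}\ \prod_{j=1}^m\Theta^{t_j-t_{j-1}}(u_{j-1},u_j)\,g_{t_j}(a(u_j)).$$

All exponents lie in $[0,\ell)$, so Lemma 3 applies to each factor. Put $z_{m+1}=1$. Since $t_0\equiv1\pmod\ell$, we have $\prod_jz_j^{t_j-t_{j-1}}=z_1^{-1}\prod_j(z_j/z_{j+1})^{t_j}$. Therefore

$$E_ue_m(f_I)=\sum_{u_1,\dots,u_m}\ \sum_{z_1,\dots,z_m}z_1^{-1}\prod_{j=1}^mC_{z_j}(u_{j-1},u_j)\;J_w(I),$$

where $w$ has letters $(a(u_j),z_j/z_{j+1})$.

The coefficients do not depend on the block $I$, and their absolute values sum to at most $W^m$. Summing over blocks first and using Lemma 2,

$$\sum_{|I|=\ell}c_mE_ue_m(f_I)\le c_m(W\beta_\ell)^m\sqrt{T/\ell}\le(k\ell)^{k/2}(3\Gamma/4)^m\sqrt{T/\ell}.$$

The sum of $(3\Gamma/4)^m$ over $m=2,4,\dots,k$ is at most $2(3\Gamma/4)^k\le\Gamma^k$. The term $m=0$ contributes at most $(k\ell)^{k/2}T/\ell$. $\square$

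### 3.3 Regret bound for `Learn-Θ`

Lemma 4 controls one moment, on average over blocks. The Markov property turns a moment bound that holds uniformly into an exponential one. This is the argument of John and Nirenberg [11], in the following form.

**Lemma 5** *Let $\rho\ge1$ and let $[t_1,t_2]$ be an interval. Suppose that $E_u|S_{[t,t_2]}|\le\rho$ for every $t\in[t_1,t_2]$ and every $u$. Then $E_u\exp\big(S_{[t_1,t_2]}/(9\rho)\big)\le4$ for every $u$.*

**Proof**: Start at any round $t$ in any state. Let $\nu\le t_2$ be the first round with $|S_{[t,\nu]}|\ge5\rho$, if there is one, and call this a crossing. By the Markov property, the remaining sum $S_{[\nu+1,t_2]}$ has conditional mean absolute value at most $\rho$. Thus

$$\rho\ge E|S_{[t,t_2]}|\ge(5\rho-\rho)\Pr(\text{crossing}),$$

so a crossing has probability at most $1/4$.

Now start at $t_1$ and restart after each crossing. The number $X$ of crossings satisfies $\Pr(X\ge j)\le4^{-j}$. Each term of the sum has size at most $1\le\rho$, so $|S_{[t_1,t_2]}|\le6\rho(X+1)$. Since $e^{2/3}<2$, the expectation is at most $\sum_{j\ge0}4^{-j}2^{j+1}=4$. $\square$

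It remains to cut the horizon into few pieces on which Lemma 5 applies.

**Proof of Theorem 1**: The regret is at most $T$, so we may assume $H\le T$. Let $B$ be the power of two with $H\le B<2H$. Put

$$\ell_0=T/B,\qquad\theta=N^{1/k}\sqrt{k\ell_0}\,\big(1+\Gamma B^{-1/(2k)}\big).$$

A block of length $\ell_02^{-j}$, with $j\ge0$, has *depth* $j$. Call it *bad* if $(E_uS_I^k)^{1/k}>\theta2^{-j/8}$ for some $u$.

Sum Lemma 4 over the $N$ states, and use $\theta^k\ge N(k\ell_0)^{k/2}(1+\Gamma^k/\sqrt B)$. The number of bad blocks of depth $j$ is at most

$$\frac{N(k\ell_0)^{k/2}\,2^{-jk/2}\big(2^jB+\Gamma^k\sqrt{2^jB}\big)}{\theta^k\,2^{-jk/8}}\le B\,2^{j(1-3k/8)}\le B\,2^{-j/2}.$$

The last step uses $k\ge4$. There are thus at most $3.5B$ bad blocks. No block of length one is bad, because $\theta\ell_0^{-1/8}\ge1$.

Cut the horizon between the blocks of depth zero and at the midpoint of every bad block. This gives at most $4.5B\le9H$ pieces. The cuts do not depend on the path, and no piece contains a bad block.

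Any interval $I$ inside a piece is a disjoint union of blocks, with at most two of each depth. None of them is bad. Conditioning on the state at the start of each one,

$$E_u|S_I|\le2\theta\sum_{j\ge0}2^{-j/8}\le25\theta.$$

So Lemma 5 applies to every piece with $\rho=25\theta$. Applying it from the last piece to the first gives

$$\log E_{P_\Theta}\exp\Big(\frac{S_{[1,T]}}{225\theta}\Big)\le9H\log4\le13H.$$

By (1), and since $r_t\le g_t$,

$$L_T^{top}-E_QL(s)\le E_QS_{[1,T]}\le225\theta\,\big(D(Q\|P_\Theta)+13H\big)\le3150\,\theta H.$$

As $B\ge H$, this is (3) with $C=3150$. We have not optimized the constant. $\square$

## 4 Application to learning a full transition matrix

In [16], regret is measured against the algorithm whose parameter is best in hindsight. Theorem 1 gives such a bound when the parameter is the whole matrix.

**Corollary 1** *For losses in $[0,1]$, and simultaneously for all $\eta>0$,*

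$$L_T^{top}-\inf_\Theta L_T(\Theta,\eta)\le C^2k\,n^{2/k}\,\eta T+2C\,n^{1/k}\,\Gamma^k\sqrt{kT}.$$

*The infimum is over all transition matrices and initial distributions on the $n$ experts, and $\Gamma$ is evaluated at $N=n$.*

**Proof**: Fix $\Theta$. Let $Q$ attain the minimum in (2), and put $D=D(Q\|P_\Theta)$ and $A=Cn^{1/k}\sqrt{kT}$. By (2) and (4),

$$L_T^{top}-L_T(\Theta,\eta)\le A(2+\Gamma^k)+2A\sqrt D-D/\eta\le2A\Gamma^k+\eta A^2.\qquad\square$$

The first term in Corollary 1 is $O(kn^{2/k})$ times the slack $\eta T/8$ that (2) already has when $\Theta$ is known. The bound is informative when $\eta$ is small compared with $1/(kn^{2/k})$, and gives nothing at $\eta=1$.

The guarantee can also be stated directly for a sequence of experts $i_1,\dots,i_T$. Put $i_t=1$ for $t\le0$. Let $\hat H_r$ be the empirical conditional entropy of $i_t$ given $i_{t-r},\dots,i_{t-1}$, over $t=1,\dots,T$.

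**Corollary 2** *The regret of* `Learn-Θ` *against $i_1,\dots,i_T$ obeys (3) and (4) with each of the following choices.*

*(a) $N=n^r$ and $H=1+T\hat H_r$, for every order $r\ge1$.*

*(b) $H=1+m\log V$, if the sequence is a concatenation of $m$ phrases from some dictionary of $V$ phrases with total length $N$.*

**Proof**: For (a), let the state be the last $r$ experts, and use the empirical transition frequencies. For (b), let the state be a position in a dictionary phrase, and draw each new phrase uniformly. In both cases, take $Q$ to be the point mass on the corresponding path. $\square$

The order and the dictionary need not be known. In (b) the leading term depends on the number of phrases used, even if the expert changes in every round. In the polling application of [16], a phrase could be the succession of polling intervals suited to one kind of network session.

## 5 Conclusion

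For bounded losses, one algorithm with $O((nT)^k)$ operations per round recovers the relative entropy bound of every $N$-state switching dynamics, up to a factor $O(\sqrt kN^{1/k})$ and an additive $(kN\log nT)^{O(k)}\sqrt T$. Statistical query bounds indicate that both forms of dependence on $N$ are needed. The polynomial running time is too large for direct use. It remains open to make its exponent in $T$ independent of $k$, and to derive the lower bounds from a standard cryptographic assumption.
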